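# POSITIVE REDUCED MODELS OF POLYLOGARITHMIC ORDER FOR SYMMETRIC DOUBLY STOCHASTIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reduction that preserves nonnegativity. Let $A$ be a symmetric doubly stochastic matrix of any order, with $p$ distinguished indices. We construct a stochastic matrix $M$ whose first $k$ powers agree with those of $A$ on these indices to within $\varepsilon$. The order of $M$ is at most $p$ times a polynomial in $\log(pk/\varepsilon)$. The matrix $M$ is not symmetric in general, and it is doubly stochastic only with respect to a weight vector. Examples show that the weights cannot be dispensed with and that the symmetry of $A$ is needed. We also prove that every stable symmetric positive system with $p$ inputs and condition number $\kappa$ has a positive reduced model of order $O(p(L\log L)^2\log 2\kappa)$ with error $3e^{-L}$ in the normalized impulse response. Both results rest on one fact: for a symmetric Markov generator, the explicit Euler method with a spectral cutoff remains almost nonnegative far beyond its step size limit.

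**Key words.** doubly stochastic matrix, model reduction, moment matching, positive system, Harnack inequality

**AMS subject classifications.** 15B51, 93B11, 60J22, 65F60

## 1. Introduction.

Let $A\in\mathbb R^{N\times N}$ be the system matrix of a large network, and call the indices $1,\dots,p$ its *terminals*. The response at the terminals is determined by the *moments* $\mathbf e_a^TA^j\mathbf e_b$, $1\le a,b\le p$. The Lanczos process reproduces many moments with a small matrix [9], but it does not respect signs or row sums. When $A$ is doubly stochastic, Bai, Chu, and Tan [2], following a question of Zhaojun Bai, repair the Lanczos matrix by computing the nearest doubly stochastic matrix with the same first moment. Two moments can be kept if nonnegativity is given up [11]. Neither repair controls the higher moments.

We consider the underlying question: how small can a nonnegative reduced model be? Given $A$, $k$, and $\varepsilon$, the problem is to find $M$ of small order such that

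$$
\begin{cases}
M\ge0,\quad M\mathbf e=\mathbf e,\\
|\mathbf e_a^TM^j\mathbf e_b-\mathbf e_a^TA^j\mathbf e_b|\le\varepsilon,\quad 1\le a,b\le p,\ \ 0\le j\le k.
\end{cases}\tag{1}
$$

Its continuous-time counterpart is to approximate a positive system $\dot x=-Gx+Bu$ by a small positive system. Symmetric positive systems include RC networks with grounded capacitors and finite difference models of diffusion.

Without sign constraints, a stable symmetric system with condition number $\kappa$ can be reduced to order $O(p\log(2\kappa)\log(1/\varepsilon))$; see [3]. Much less is known with sign constraints.

- Problem (1) can be solved exactly with $O(pk)$ states by recording the time since the last visit to a terminal.
- Smoothing the response with Erlang kernels of order $m$ preserves positivity but leaves an error of order $1/m$. Positive systems of low order cannot produce sharp pulses [1].
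- Positivity-preserving truncation and clustering methods [13, 17, 19] bound the error by quantities computed from the data, without an a priori exponential rate.
- For a symmetric system with a single port, the response is a positive mixture of exponentials, and accurate positive models are available [8, 12]. This argument fails for the response between two different ports.
- Exact positive realization is surveyed in [4]. Deciding whether a given order suffices is complete for the existential theory of the reals [15].

To our knowledge, no bound polynomial in $\log(1/\varepsilon)$ was known for general symmetric positive systems with several ports.

We prove such bounds. Theorem 3.2 gives a positive model whose order exceeds the unconstrained bound above by a factor $O(L\log^2L)$, where $L=\log(1/\varepsilon)$. Theorem 3.3 solves (1), for every symmetric doubly stochastic $A$, with order

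$$
O\big(p\,(\mu\log\mu)^2\log 2k\big),\qquad \mu=\log(21pk/\varepsilon).
$$

This bound involves neither $N$ nor a spectral gap. The reduced models are not symmetric in general, so they are not themselves RC networks.

The construction uses the bidiagonal form familiar from phase-type distributions [7] and from uniformization [14, 16]. Uniformization keeps its coefficients nonnegative by using rates that dominate the exit rates of the chain. We let the rates decrease geometrically, far below that limit. The coefficients may then be negative, and the main step is to show that their negative parts are negligible.

We use the following notation.

- $X\ge0$ means entrywise nonnegativity, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e$ is the vector of ones.
- $(z)_+=\max\{0,z\}$, and $\Pi_{\mathcal K}$ applies $(\cdot)_+$ to each entry of a vector.
- A matrix $G$ is *admissible* if it is symmetric positive semidefinite and its off-diagonal entries are nonpositive. In this case $e^{-tG}$ is nonnegative, with positive diagonal, for all $t\ge0$.

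## 2. Euler's method with long steps.

In this section $G$ is admissible, $f,g\ge0$ have norm at most one, and

$$
h(z):=g^Te^{-zG}f .
$$

The function $h$ is entire, and $|h(z)|\le1$ for $\operatorname{Re}z\ge0$. We first show that $h$ cannot change quickly on the positive axis unless it is very small.

**LEMMA 2.1.** *For all $s,t>0$,*

$$
0\le h(s)\le h(t)^{\min\{s/t,\;t/s\}}.\tag{2}
$$

*Proof.* By continuity we may assume that $f$ and $g$ have positive entries, so that $0<h\le1$ on the positive axis. Fix $t$, and write $h=h(t)$, $h'=h'(t)$, and $\ell=-\log h$. For $0\le s\le t$ define

$$
u=e^{-sG}f,\qquad w=e^{-(t-s)G}g,\qquad \rho_i=\frac{u_iw_i}{h},\qquad \Psi(s)=\sum_i\rho_i\log\frac{u_i}{w_i}.
$$

For every $s$, the vector $\rho$ is a probability vector and $h'=-w^TGu$. Jensen's inequality gives

$$
\Psi(0)=\sum_i\rho_i\log\frac{f_i^2}{h\rho_i}\le\ell,\qquad
\Psi(t)=\sum_i\rho_i\log\frac{h\rho_i}{g_i^2}\ge-\ell .
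$$

Put $a_{ij}=u_iw_j$. Since $h\dot\rho_i=\sum_{j\ne i}|G_{ij}|(a_{ji}-a_{ij})$, we have

$$
\dot\Psi(s)=\frac{2h'}{h}-\Delta(s),\qquad
\Delta(s):=\frac1h\sum_{i<j}|G_{ij}|(a_{ij}-a_{ji})\log\frac{a_{ij}}{a_{ji}}\ge0 .
$$

Therefore

$$
0\le\int_0^t\Delta(s)\,ds\le2\ell+\frac{2th'}{h},\tag{3}
$$

and in particular $th'/h\ge-\ell$.

Next let $y_i=\sqrt{u_iw_i}$. The Cauchy–Schwarz inequality gives $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ for $a,b>0$. As $G$ is positive semidefinite,

$$
h'=-y^TGy+\sum_{i<j}|G_{ij}|\big(\sqrt{a_{ij}}-\sqrt{a_{ji}}\big)^2\le\frac h4\,\Delta(s).
$$

Integrating in $s$ and using (3), we find $4th'/h\le2\ell+2th'/h$, that is, $th'/h\le\ell$.

Thus the function $\ell(t)=-\log h(t)$ satisfies $|t\ell'(t)|\le\ell(t)$. Hence $\ell(t)/t$ is nonincreasing and $t\ell(t)$ is nondecreasing, which is (2). ∎

*Remark* 1. The case $s\le t$ of (2) is the continuous-time form of an inequality of Sağlam [18], proved by an entropy argument to settle a conjecture of Erdős and Simonovits. Computations like (3) also occur in the study of Schrödinger bridges; see [6]. We need both cases of (2) and have included a proof for that reason.

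The estimate extends to complex times.

**LEMMA 2.2.** *Suppose that $t>0$, $\ell\ge0$, and $h(t)\le e^{-\ell}$. If $0<r\le1/3$ and $|z-t|\le rt$, then*

$$
|h(z)|\le\exp\big(-\ell+3\ell r\log(e/r)\big).\tag{4}
$$

*Proof.* The function $F(\zeta)=h(t\sqrt\zeta)$ is analytic in the upper half-plane, continuous up to the boundary, and bounded by one. For $x>0$ we have $\min\{\sqrt x,1/\sqrt x\}\ge1-|x-1|$. Hence Lemma 2.1 yields

$$
\log|F(x)|\le-\ell+\ell\min\{|x-1|,1\}\qquad\forall x\in\mathbb R .
$$

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values [10]. Let $\zeta=1+a+\mathrm ib$ with $0<b\le1$, and let $Z$ be a standard Cauchy variable. Then

$$
\log|F(\zeta)|\le-\ell+\ell\big(|a|+\mathbb E\min\{b|Z|,1\}\big),
$$

where

$$
\mathbb E\min\{b|Z|,1\}\le\int_0^1\min\{1,b/s\}\,ds=b\log(e/b).
$$

For $\zeta=(z/t)^2$ we have $|\zeta-1|\le3r\le1$. The function $b\log(e/b)$ increases on $(0,1]$, so

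$$
|a|+b\log(e/b)\le3r+3r\log\frac{e}{3r}\le3r\log(e/r).
$$

This proves (4) for $\operatorname{Im}z>0$. The other cases follow by conjugation and continuity. ∎

An Euler step $I-\tau G$ is nonnegative only if $\tau\max_iG_{ii}\le1$. The next theorem replaces this restriction by one that does not involve $G$.

**THEOREM 2.3.** *Let $L\ge3$ and $m\ge6000(L\log L)^2$. Let $\tau_1,\dots,\tau_j>0$ have sum $t$ and satisfy $\tau_i\le t/m$ for all $i$. Define*

$$
\varphi(\lambda):=\prod_{i=1}^j(1-\tau_i\lambda)_+ .
$$

*Then, for every admissible $G$ and every $f\ge0$,*

$$
\|\varphi(G)f-\Pi_{\mathcal K}(\varphi(G)f)\|\le2e^{-L}\|f\| .\tag{5}
$$

*Proof.* It suffices to show that $g^T\varphi(G)f\ge-2e^{-L}$ for all nonnegative unit vectors $f$ and $g$. Indeed, we may then take $g$ proportional to the negative part of $\varphi(G)f$.

Put $\theta_i=\tau_i/t$, so that $\sum\theta_i=1$ and $\sum\theta_i^2\le1/m$. Consider the entire function

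$$
\Gamma(z):=\prod_i(1-\theta_iz)e^{\theta_iz}=1+\sum_{q\ge2}\gamma_qz^q .
$$

Since $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$ for all complex $\zeta$, Cauchy's estimate gives

$$
|\gamma_q|\le R^{-q}e^{R^2/(2m)}\qquad\forall R>0.\tag{6}
$$

Let $Q=\lceil2L\rceil$. We first claim that, with $x=t\lambda$,

$$
\Big|\varphi(\lambda)-e^{-x}\Big(1+\sum_{q=2}^Q\gamma_qx^q\Big)\Big|\le e^{-L}\qquad\forall\lambda\ge0.\tag{7}
$$

This is clear for $x=0$. There are two other cases.

Case 1: $0<x\le m/2$. Here $\varphi(\lambda)=e^{-x}\Gamma(x)$. Taking $R=2x$ in (6) gives $|\gamma_q|x^q\le2^{-q}e^x$. The left side of (7) is therefore at most $2^{-Q}\le e^{-L}$.

Case 2: $x>m/2$. Here $0\le\varphi(\lambda)\le e^{-x}\le e^{-m/2}$. Taking $R=m/4$ in (6) and using $Q\le m/16$, we obtain

$$
e^{-x}\Big(1+\sum_{q=2}^Q|\gamma_q|x^q\Big)\le2e^{m/32-x}(4x/m)^Q\le2e^{m/32-3x/4}\le2e^{-m/4}.
$$

The left side of (7) is at most $3e^{-m/4}\le e^{-L}$, and the claim is proved.

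Since $g^T(tG)^qe^{-tG}f=(-t)^qh^{(q)}(t)$, the spectral theorem and (7) imply

$$
g^T\varphi(G)f\ge h(t)-\sum_{q=2}^Q|\gamma_q|\,|t^qh^{(q)}(t)|-e^{-L}.\tag{8}
$$

Define $\ell\in[0,L]$ by $e^{-\ell}=\max\{h(t),e^{-L}\}$, and let $\Lambda=12L\log L$. For $L\ge3$ we have $Q\le\Lambda/3$ and $e\Lambda/2\le L^4$. So for $2\le q\le Q$ the radius $r=q/\Lambda$ satisfies

$$
r\le1/3,\qquad 3\ell r\log(e/r)\le q .
$$

Lemma 2.2 and Cauchy's estimate on the circle $|z-t|=rt$ give

$$
|t^qh^{(q)}(t)|\le q!\,r^{-q}e^{q-\ell}\le(e\Lambda)^qe^{-\ell}.
$$

Taking $R=\sqrt{mq}$ in (6) gives $|\gamma_q|\le(e/(2m))^{q/2}$ for $q\ge2$. Since $m\ge2e^3\Lambda^2$, the $q$th term of the sum in (8) is at most $2^{-q}e^{-\ell}$. Hence

$$
g^T\varphi(G)f\ge h(t)-\tfrac12\max\{h(t),e^{-L}\}-e^{-L}\ge-2e^{-L}.
$$

This completes the proof. ∎

## 3. Reduction algorithm.

We now apply Theorem 2.3 with step sizes that grow geometrically.

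**ALGORITHM 1** (projected Euler cascade).

*Step* 0. *Given an admissible $G$ with $\|G\|\le1$, a vector $f\ge0$ with $\|f\|\le1$, and $L\ge3$, set $m:=\lceil6000(L\log L)^2\rceil$.*

*Step* 1 (step sizes). *Set $\tau_1=\dots=\tau_{m+1}:=1$, and $\tau_{i+1}:=(1+1/m)\tau_i$ for $i>m$. Let $t_j:=\tau_1+\dots+\tau_j$.*

*Step* 2 (projection). *For $j=0,1,\dots$, set*

$$
\varphi_j(\lambda):=\prod_{i=1}^j(1-\tau_i\lambda)_+,\qquad v_j:=\Pi_{\mathcal K}(\varphi_j(G)f).
$$

*Step* 3 (state matrix). *Let $D$ be the upper bidiagonal matrix, indexed from $0$, with*

$$
D_{jj}=-D_{j,j+1}=1/\tau_{j+1},
$$

*and let $P:=I-D$.*

Only finitely many indices will be used in the reduced models. Note that

$$
t_j=m\tau_{j+1}\qquad\forall j\ge m.\tag{9}
$$

The matrices $P$ and $e^{-tD}$ are stochastic and do not depend on $G$. They describe a chain that visits $0,1,2,\dots$ in order and stays in state $j$ for a mean time $\tau_{j+1}$. Thus

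$$
\sum_{t\ge0}(P^t)_{0j}=\int_0^\infty(e^{-tD})_{0j}\,dt=\tau_{j+1}.\tag{10}
$$

**THEOREM 3.1.** *The vectors of Algorithm 1 satisfy $v_j\ge0$ and $\|v_j\|\le1$. For $j\le m+1$ they equal $(I-G)^jf$. Moreover,*

$$
\Big\|e^{-tG}f-\sum_j(e^{-tD})_{0j}\,v_j\Big\|\le3e^{-L}\qquad\forall t\ge0,\tag{11}
$$

$$
\Big\|(I-G)^tf-\sum_j(P^t)_{0j}\,v_j\Big\|\le3e^{-L},\qquad t=0,1,2,\dots.\tag{12}
$$

*Proof.* We have $0\le\varphi_j\le1$ on $[0,1]$, so $\|v_j\|\le1$. For $j\le m+1$, the matrix $\varphi_j(G)=(I-G)^j$ is nonnegative and the projection does nothing. For larger $j$, (9) shows that Theorem 2.3 applies. Hence

$$
\|v_j-\varphi_j(G)f\|\le2e^{-L}\qquad\forall j.\tag{13}
$$

Fix $\lambda\in[0,1]$ and let $\phi=(\varphi_j(\lambda))_{j\ge0}$. If $\lambda=0$, then $D\phi=0$. Otherwise let $J$ be the least index with $\lambda\tau_{J+1}>1$, so that $J>m$. We have $\varphi_j-\varphi_{j+1}=\tau_{j+1}\lambda\varphi_j$ for $j<J$, and $\varphi_j=0$ for $j>J$. Therefore

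$$
\lambda\phi-D\phi=\varrho\,\mathbf e_J,\qquad \varrho=(\lambda-1/\tau_{J+1})\,\varphi_J(\lambda).
$$

By (9), $\varphi_J(\lambda)\le e^{-\lambda t_J}\le e^{-m}$, and so $0\le\varrho\le\lambda e^{-m}$. Variation of constants gives

$$
e^{-tD}\phi-e^{-\lambda t}\phi=\varrho\int_0^te^{-\lambda s}e^{-(t-s)D}\mathbf e_J\,ds,\tag{14}
$$

$$
P^t\phi-(1-\lambda)^t\phi=\varrho\sum_{s=0}^{t-1}(1-\lambda)^sP^{t-1-s}\mathbf e_J .
$$

All entries of both right sides lie in $[0,e^{-m}]$. Take the entries with index $0$, where $\varphi_0=1$, and apply the spectral theorem. This proves (11) and (12) with $\varphi_j(G)f$ in place of $v_j$ and with the bound $e^{-m}$. The weights multiplying the $v_j$ are nonnegative and sum to one, so (13) completes the proof. ∎

*Remark* 2. The constant in Step 0 is large, and we have not tried to optimize it. For any integer $m\ge1$, the same proof bounds the errors in (11) and (12) by

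$$
e^{-m}+\sup_j\|v_j-\varphi_j(G)f\| .
$$

A smaller $m$ can therefore be certified a posteriori. Errors of norm at most $\eta$ in computing the vectors $\varphi_j(G)f$ add at most $\eta$ to this bound.

Our first main result concerns continuous time.

**THEOREM 3.2.** *Let $G$ be admissible with spectrum in $[\alpha,\beta]$, where $\alpha>0$, and put $\kappa=\beta/\alpha$. Let $B\ge0$ have $p$ columns, each of norm at most one. Let $L\ge3$ and $m=\lceil6000(L\log L)^2\rceil$. Then there exist matrices $\widehat B\ge0$ and $V\ge0$, and a bidiagonal matrix $\widehat G$ of order at most*

$$
p\,(m+1)(2+\log\kappa),
$$

*with positive diagonal and nonpositive off-diagonal entries, such that $E(t):=e^{-tG}B-Ve^{-t\widehat G}\widehat B$ satisfies*

$$
\sup_{t\ge0}\|E(t)\mathbf e_a\|\le3e^{-L},\qquad
\int_0^\infty\|E(t)\mathbf e_a\|\,dt\le\frac{6me^{-L}}{\alpha},\qquad 1\le a\le p.\tag{15}
$$

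*Proof.* By rescaling time we may assume $\beta=1$. Let $n$ be the least integer greater than $m$ with $\tau_n\ge\kappa$. Since $\log(1+1/m)\ge1/(m+1)$, we have

$$
n\le(m+1)(2+\log\kappa),\qquad t_n\le m(1+1/m)^2\kappa\le2m\kappa .
$$

For $j\ge n$, the function $\varphi_j$ vanishes on $[1/\kappa,1]$.

Apply Algorithm 1 to each column of $B$, and collect the vectors $v_0,\dots,v_{n-1}$ from all $p$ runs in $V$. Let $D_n$ be the leading $n\times n$ block of $D$, and set

$$
\widehat G=I_p\otimes D_n^T,\qquad \widehat B=I_p\otimes(1,0,\dots,0)^T .
$$

The first bound in (15) is then (11).

For the second bound, (10) and (13) show that the projections contribute at most $2e^{-L}t_n$ to the integral. It remains to bound the contribution of (14). If $\lambda\in[1/\kappa,1]$ and $\varrho\neq0$, then $J<n$ and $1/\tau_{J+1}<\lambda\le2/\tau_{J+1}$. So, uniformly in $\lambda$, the entry of (14) with index $0$ is at most

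$$
e^{-m}\sum_{J<n}\int_0^t\frac{2}{\tau_{J+1}}\,e^{-s/\tau_{J+1}}\,(e^{-(t-s)D})_{0J}\,ds .
$$

By (10), the integral of this expression over $t\ge0$ is $2e^{-m}t_n\le e^{-L}t_n$. The total is at most $3e^{-L}t_n\le6m\kappa e^{-L}$. ∎

Thus $\dot z=-\widehat Gz+\widehat Bu$ is a stable positive system, and $Vz$ approximates the whole state of $\dot x=-Gx+Bu$. When both systems start at zero, (15) gives

$$
\|x(t)-Vz(t)\|\le\frac{6me^{-L}}{\alpha}\sum_{a=1}^p\sup_s|u_a(s)|\qquad\forall t\ge0 .
$$

Any number of nonnegative outputs can be attached without increasing the order.

We now return to problem (1). Here the terminals must be states of the reduced model, and probability must be conserved exactly. The *terminal record* of a Markov chain is the sequence of its states, with every nonterminal state replaced by a common blank symbol.

**THEOREM 3.3.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{N\times N}$ be symmetric and doubly stochastic. Let $1\le p\le N$, $k\ge1$, and $0<\varepsilon\le1$, and put $\mu=\log(21pk/\varepsilon)$. Then there exist a matrix $M\ge0$ of order at most*

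$$
C\,p\,(\mu\log\mu)^2\log 2k
$$

*and a positive vector $\pi$ with $\pi_1=\dots=\pi_p=1$ such that the following hold:*

(i) *$M\mathbf e=\mathbf e$ and $\pi^TM=\pi^T$.*

(ii) *$\mathbf e_a^TM^j\mathbf e_b=\mathbf e_a^TA^j\mathbf e_b$ for all terminals $a,b$ and all $j\le(\mu\log\mu)^2$.*

(iii) *Started at any terminal, the chains $A$ and $M$ have terminal records up to time $k$ whose laws differ by at most $\varepsilon$ in total variation. In particular, $M$ solves* (1).

*Proof.* We may assume $p<N$. Let $L=C_0\mu$, where $C_0\ge1$ is an absolute constant chosen below. Let $m$ be as in Algorithm 1, and put $\delta=3e^{-L}\le1/4$. Partition $A$ and define

$$
A=\begin{bmatrix}A_1&R\\R^T&A_0\end{bmatrix},\qquad K(t):=RA_0^tR^T,\qquad W:=\sum_{t\ge0}K(t),
$$

where $A_1$ has order $p$. The entry $K_{ab}(t)$ is the probability that the chain started at $a$ first returns to the terminals at time $t+2$, and does so at $b$. A finite doubly stochastic chain has no transient states. Hence $A_1+W$ is stochastic, and it is also symmetric.

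*Approximation of the excursions.* The matrix $G=I-A_0^2$ is admissible and $\|G\|\le1$. Let $v_j^a$ be the vectors of Algorithm 1 for $f=R^T\mathbf e_a$. For $r\in\{0,1\}$ define

$$
c^{ab}_{j,r}:=\mathbf e_b^TRA_0^r\,v_j^a\in[0,1],\qquad
\widehat K_{ab}(2t+r):=\sum_j(P^t)_{0j}\,c^{ab}_{j,r}.\tag{16}
$$

By Theorem 3.1,

$$
|\widehat K_{ab}(t)-K_{ab}(t)|\le\delta\quad\forall t\ge0,\qquad c^{ab}_{j,r}=K_{ab}(2j+r)\quad\forall j\le m.\tag{17}
$$

Let $n$ be the least integer greater than $m$ with $t_n\ge2k$. Then $n=O(m\log2k)$ and $t_n\le m+4k$.

Let $\sigma_j$ be the time at which the chain $P$, started at $0$, reaches $j$. It is a sum of independent geometric variables with means $\tau_1,\dots,\tau_j$, and

$$
(P^t)_{0j}=\tau_{j+1}\Pr(\sigma_{j+1}=t+1).
$$

Put $\theta=m/t_n$. Then $\theta\tau_i\le1$ for $i\le n$, and $1+x\ge2^x$ on $[0,1]$. It follows that

$$
\Pr(\sigma_n\le k)\le e^{\theta k}\prod_{i=1}^n(1+\theta\tau_i)^{-1}\le e^{m/2}2^{-m}\le e^{-m/8}.\tag{18}
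$$

*Correction of the total mass.* Fix $a$ and $b$, and let

$$
S:=\sum_{j<n}\sum_{r=0}^1\tau_{j+1}c^{ab}_{j,r},\qquad u:=\lceil t_n/\sqrt\delta\,\rceil .
$$

Markov's inequality gives $\Pr(\sigma_{j+1}\le u)\ge1-\sqrt\delta$ for $j<n$. Hence, by (17),

$$
(1-\sqrt\delta)\,S\le\sum_{t<2u}\widehat K_{ab}(t)\le W_{ab}+4t_n\sqrt\delta .
$$

Since $W_{ab}\le1$ and $\sqrt\delta\le1/2$, we obtain $S-W_{ab}\le10t_n\sqrt\delta$.

By (17), the terms of $S$ with $j\le m$ sum to at most $W_{ab}$. We define new coefficients $\tilde c^{ab}_{j,r}\in[0,1]$ as follows.

- For $j<n$, keep the old coefficients if $S\le W_{ab}$. Otherwise decrease those with $m<j<n$ until the sum defining $S$ equals $W_{ab}$.
- Set $\tilde c^{ab}_{n,0}=(W_{ab}-S)_+/\tau_{n+1}$.
- Set all remaining coefficients to zero.

In both cases,

$$
\sum_{j,r}\tau_{j+1}\tilde c^{ab}_{j,r}=W_{ab}.\tag{19}
$$

Define $\widetilde K$ by (16) with $\tilde c$ in place of $c$. Each coefficient with $j<n$ has changed by at most $10t_n\sqrt\delta$, and each other coefficient by at most one. So (17) and (18) give

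$$
|\widetilde K_{ab}(t)-K_{ab}(t)|\le\eta:=\delta+10t_n\sqrt\delta+e^{-m/8}\qquad\forall t\le k.\tag{20}
$$

Moreover, $\widetilde K(t)=K(t)$ for $t\le2m+1$, because $(P^t)_{0t}=1$ for $t\le m$.

*Construction of $M$.* Define a nonnegative matrix $H$, indexed by the pairs $(j,r)$ with $0\le j\le n$ and $r\in\{0,1\}$, by

$$
H_{(j,0),(j,1)}=1,\qquad H_{(j,1),(j',0)}=P_{jj'},
$$

with all other entries zero. Its spectral radius is less than one. With $o=(0,0)$ we have $\widetilde K_{ab}(t)=\mathbf e_o^TH^t\tilde c^{ab}$. By (10), the row vector $\omega^T=\mathbf e_o^T(I-H)^{-1}$ has entries $\omega_{(j,r)}=\tau_{j+1}$. Let

$$
y^a:=(I-H)^{-1}\sum_b\tilde c^{ab}\ge0 .
$$

By (19), $y^a_o=\sum_bW_{ab}$.

The states of $M$ are the terminals and the pairs $(a,x)$ with $y^a_x>0$. There are at most $p+2p(n+1)$ of them. The entries of $M$ are

$$
M_{ab}=A_{ab},\qquad M_{a,(a,o)}=y^a_o,\qquad
M_{(a,x),(a,x')}=\frac{H_{xx'}\,y^a_{x'}}{y^a_x},\qquad
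M_{(a,x),b}=\frac{\tilde c^{ab}_x}{y^a_x},
$$

and zero otherwise. The row sums equal one because $A_1+W$ is stochastic and $y^a=Hy^a+\sum_b\tilde c^{ab}$.

A state with $y^a_x=0$ has $\tilde c^{ab}_x=0$ for all $b$ and leads only to other such states, so nothing is lost by omitting it. Along any excursion from the terminals, the factors $y^a_x$ cancel. Thus the excursion probabilities of $M$ are the numbers $\widetilde K_{ab}(t)$.

Set $\pi_a=1$ and $\pi_{(a,x)}=\omega_xy^a_x$. The equation $\pi^TM=\pi^T$ holds at the states $(a,x)$ because $\omega^T=\mathbf e_o^T+\omega^TH$. It holds at a terminal $b$ because (19) gives

$$
(\pi^TM)_b=\sum_a(A_1+W)_{ab}=1 .
$$

This proves (i).

*Comparison of the two chains.* The law of the terminal record is determined by $A_1$ and the excursion probabilities. These agree for $t\le2m+1$, which proves (ii).

For (iii), regard all returns later than time $k$ as a single outcome. By (20), the laws of the time and place of the next return to the terminals differ by at most $pk\eta$ in total variation. At most $k$ returns occur by time $k$. Coupling them one after another bounds the distance between the two records by $pk^2\eta$.

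Finally, $me^{-L/4}$ is bounded by an absolute constant, so $pk^2\eta=O(pk^3e^{-L/4})$. This is at most $\varepsilon$ when $C_0$ is large enough. The bound on the order follows from $n=O(m\log2k)$. ∎

Part (i) says that $M$ is doubly stochastic with respect to the weights $\pi$: the row sums and the column sums of $\operatorname{diag}(\pi)M$ both equal $\pi$.

The following examples show that neither the weights nor the symmetry of $A$ can be removed from Theorem 3.3. In both we take $p=1$ and $\varepsilon=1/k$, for which the theorem gives order $O(\log^3k\,(\log\log k)^2)$ as $k\to\infty$.

*Example* 1. Let $A=\mathbf e\mathbf e^T/N$ with $N\ge k$. Suppose that a doubly stochastic matrix $M$ of order $n$ solves (1). The expected number of visits to state $1$ up to time $k$ is largest when the chain starts there. Averaging over all starting states gives

$$
\frac{k+1}{n}\le\sum_{j=0}^k\mathbf e_1^TM^j\mathbf e_1\le1+k\Big(\frac1N+\varepsilon\Big)\le3 .
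$$

Hence $n\ge(k+1)/3$. In particular, no method that returns an unweighted doubly stochastic matrix can attain polylogarithmic order.

*Example* 2. Let $A$ be the cyclic permutation matrix of order $N=\lfloor k/2\rfloor+1$. It is doubly stochastic, but not symmetric when $k\ge4$. The Hankel matrix $(\mathbf e_1^TA^{i+j}\mathbf e_1)_{0\le i,j<N}$ is a permutation matrix. If a real matrix $M$ of order $n$ satisfies the inequalities in (1), its Hankel matrix has rank at most $n$ and lies within Frobenius distance $N\varepsilon\le1$ of this one. The Eckart–Young theorem gives $n\ge N-1=\lfloor k/2\rfloor$, even without sign constraints on $M$.

## 4. Conclusions.

For stable symmetric positive systems, preserving nonnegativity is compatible with a reduced order that is linear in the number of inputs and polylogarithmic in the accuracy and the condition number. For symmetric doubly stochastic matrices, the reduced model can be a Markov chain of polylogarithmic order per terminal that contains the terminals, conserves probability exactly, and approximates all moments up to a given horizon. By Example 1, its stationary weights must be allowed to vary.

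The bounds are asymptotic, and we report no numerical experiments. We do not know whether the hypothesis on $m$ in Theorem 2.3 can be weakened to $m\ge CL$. If it can, then the order in Theorem 3.2 becomes $O(pL\log2\kappa)$, the same as the bound available without sign constraints.
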